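\documentclass[twocolumn,pra,aps,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\one}{\openone}
\def\sectiontext#1{{\it #1.---}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Mutual Information Determined by Fisher Information\\ in Quantum Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to an additive constant, the largest mutual information obtainable from $N$ uses of an unknown finite-dimensional quantum channel. For an arbitrary prior it is a rate-distortion function. A single parallel strategy, which depends on neither the prior nor the noise model, comes within this constant of the Holevo information of every adaptive strategy. For regular families with any number of parameters, the result becomes a formula in terms of the quantum Fisher information. In particular, the upper bound of G\'orecki, Lu, Macchiavello and Maccone is attained up to a constant. With $d$ parameters and $r$ Heisenberg directions the information grows as $\frac{d+r}{2}\ln N$, even when no function of the parameters can be estimated with Heisenberg scaling. The main tool is a tomography theorem: a number of uses linear in $n$ gives a classical description that passes for the true channel in every $n$-use experiment.
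\end{abstract}

\maketitle

The local theory of noisy quantum metrology is well developed. Given $N$ uses of a channel $\Lambda_\phi$, the largest quantum Fisher information (QFI) $F_N(\phi)$ grows as $N^2$ or as $N$, according to whether the Hamiltonian lies outside or inside the Kraus span~\cite{fujiwara,elusive,zhou,kurdzialek}. The protocols that attain it use error-correcting codes tuned to the value of $\phi$. The mutual information (MI) $I(X,\Phi)$ between the outcome and a random parameter is instead a global quantity. It counts the digits learned by someone who does not know $\phi$ beforehand~\cite{hassani,lu}.

G\'orecki, Lu, Macchiavello and Maccone connected the two~\cite{gorecki}. By their Theorem~3, if $\phi$ ranges over an interval $\Omega$, the MI and the Holevo information $\chi$ of any $N$-use strategy obey
\begin{equation}\label{eq:source}
I(X,\Phi)\le\chi\le\ln\Big(1+\frac12\int_\Omega d\phi\,\sqrt{F_N(\phi)}\Big).
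\end{equation}
They asked how much MI the best use of $N$ gates provides, and observed that their method can rule a scaling out but cannot establish one. For a fixed strategy there is indeed no converse, since a N00N state has QFI $N^2$ and carries at most one bit.

Here we answer their question, up to an additive constant, for all finite-dimensional channels and all priors. Once the strategy is optimized, Eq.~(\ref{eq:source}) has a converse, and both directions extend to any number of parameters. The local theory therefore determines the global information. Moreover, one strategy suffices for every problem of given dimensions, and it involves neither feedback nor a code adapted to the noise.

\sectiontext{Determining mutual information by Fisher information}
Let $\Ch$ be the set of channels from $A=\C^a$ to $B=\C^b$ with at most $k$ Kraus operators, where $bk\ge a$, and put
\begin{equation}
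m=abk .
\end{equation}
The choice $k=ab$ gives all channels. An $N$-use strategy is a circuit that calls $\Lambda$ at most $N$ times, with arbitrary finite-dimensional ancillas and controls, and outputs a state $\rho_\Lambda$. It is parallel if all calls act at once on one input state. For a random $\Lambda\in\Ch$, let $I_N$ be the supremum of the MI over strategies and measurements, and $\chi_N$ the supremum of the Holevo information over strategies. By Holevo's theorem, $I_N\le\chi_N$.

A dilation of $\Lambda$ is an isometry $V:A\to B\otimes E$ with $\Lambda=\tr_E(V\cdot V^\dagger)$. We compare channels through
\begin{equation}\label{eq:delta}
\delta(\Lambda,\Gamma)=\min_{V,W}\|\one-W^\dagger V\|,
\end{equation}
where $V,W$ are dilations of $\Lambda,\Gamma$ with a common environment and $\|\cdot\|$ is the operator norm. Its square root is a metric, and every $n$-use strategy satisfies
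\begin{equation}\label{eq:fid}
1-f(\rho_\Lambda,\rho_\Gamma)\le n\,\delta(\Lambda,\Gamma),
\end{equation}
with $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ (see App.~\ref{app:delta}). The rate-distortion function of the prior is
\begin{equation}
R(\epsilon)=\inf\{I(\Gamma,\Lambda):\ \E\,\delta(\Lambda,\Gamma)\le\epsilon\},
\end{equation}
where $\Gamma$ runs over random elements of $\Ch$ jointly distributed with $\Lambda$. This is a classical quantity, and no strategy enters its definition.

\begin{theorem}\label{thm:rd}
Let $\epsilon_N=c_0m/N$ with $c_0=4\times10^4$. There is a parallel $N$-use strategy with outcome $\hat\Lambda$, depending only on $a,b,k,N$, such that for every prior on $\Ch$
\begin{equation}\label{eq:rd}
R(\epsilon_N)\le I(\hat\Lambda,\Lambda)\le I_N\le\chi_N\le R(\epsilon_N)+27m .
\end{equation}
\end{theorem}

The prior may be discrete, continuous or singular, and it may depend on $N$. The numerical constants are not optimized. A gap of order $m$ is unavoidable in general. For uniformly distributed pure states ($a=k=1$, $m=b$), the difference $\chi_N-I_N$ is the minimal Wehrl entropy, which tends to $b-1$~\cite{liebsolovej}.

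Now let $\phi$ range over a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. We call a family $\Lambda_\phi$ \emph{regular} if, on a neighborhood of $\Omega$, it has $k$ linearly independent Kraus operators of class $C^2$, and $\partial_u\Lambda_\phi\ne0$ in every direction $u\ne0$. Distinct parameters are allowed to give the same channel. Let $F_N(\phi,u)$ be the supremum, over $N$-use strategies, of the QFI at $\phi$ in the direction $u$. Define
\begin{equation}
J_N(\phi)=\frac{1}{\mathrm{Vol}\{u\in\mathbb R^d:\ F_N(\phi,u)\le1\}} .
\end{equation}
For $d=1$ this equals $\frac12\sqrt{F_N(\phi)}$. When $F_N$ is a quadratic form in $u$, it is proportional to the Jeffreys density $\sqrt{\det F_N}$.

\begin{theorem}\label{thm:fisher}
For each regular family there is a constant $C$ such that, for all $N\ge1$ and all priors with finite differential entropy $H(\Phi)$,
\begin{equation}\label{eq:fisher}
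\begin{aligned}
I(\hat\Lambda,\Phi)&\ge\E\ln J_N(\Phi)+H(\Phi)-C,\\
\chi_N&\le\E\ln J_N(\Phi)+C .
\end{aligned}
\end{equation}
The suprema of $I_N$ and of $\chi_N$ over all priors on $\Omega$ both equal
\begin{equation}\label{eq:capacity}
\ln\Big(1+\int_\Omega d\phi\,J_N(\phi)\Big)+O(1),
\end{equation}
uniformly in $N$. The prior proportional to $J_N$ and the strategy of Theorem~\ref{thm:rd} attain this value.
\end{theorem}

For $d=1$, the main term of Eq.~(\ref{eq:capacity}) is exactly the right-hand side of Eq.~(\ref{eq:source}). The next two sections prove Theorem~\ref{thm:rd}. Theorem~\ref{thm:fisher} is derived from them in App.~\ref{app:fisher}.

\sectiontext{From local to global estimation}
The lower bounds come from an estimator that works uniformly over $\Ch$.

\begin{theorem}\label{thm:est}
For every $q\ge1$ and $N\ge1$ there is a parallel $N$-use strategy whose outcome $\hat\Lambda\in\Ch$ satisfies, for all $\Lambda\in\Ch$,
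\begin{equation}\label{eq:est}
\big[\E\,\delta(\Lambda,\hat\Lambda)^q\big]^{1/q}\le\frac{3200\,a(7bk+4q)}{N}.
\end{equation}
\end{theorem}

\textit{Proof.} Take $E=\C^{k'}$ with $k'=6k+\lceil4q/b\rceil$, and put $D=bk'$. Then
\begin{equation}
\max(6a,4q)\le D\le7bk+4q .
\end{equation}
Let $V:\C^a\to\C^D$ be a dilation of $\Lambda$. We build a measurement for $n$ uses of $V$, show that it needs no access to $E$, and then choose $n\le N$.

\emph{The measurement.} By Schur--Weyl duality, $V^{\otimes n}=\bigoplus_\lambda Q_\lambda(V)\otimes\one_{g_\lambda}$. Here $\lambda$ runs over partitions of $n$ with at most $a$ rows, $Q_\lambda$ is the Schur functor, and $g_\lambda$ is the dimension of the corresponding representation of the symmetric group. Let $D_\lambda=\dim Q_\lambda(\C^D)$. For an $a\times a$ matrix $Z$, define
\begin{equation}
\kappa_n(Z)=\sum_{\lambda\vdash n}D_\lambda\,\tr\,Q_\lambda(Z).
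\end{equation}
This polynomial is homogeneous of degree $n$. The Cauchy identity for Schur polynomials~\cite{macdonald} reads
\begin{equation}\label{eq:cauchy}
\sum_{n\ge0}t^n\kappa_n(Z)=\det(\one-tZ)^{-D}
\end{equation}
for $\|Z\|\le1$ and $0<t<1$.

Let $\Pi_\lambda$ be the isotypic projectors on $A^{\otimes n}$. Then
\begin{equation}
\sigma=\frac{1}{\kappa_n(\one)}\sum_\lambda\frac{D_\lambda}{g_\lambda}\Pi_\lambda
\end{equation}
is a state. Our input is its purification $\kett{\sqrt\sigma}$ on $(AA')^{\otimes n}$, where $\kett{\cdot}$ denotes vectorization. The output is the permutation-invariant vector
\begin{equation}
\ket{\psi_V}=\kappa_n(\one)^{-1/2}\bigoplus_\lambda\sqrt{D_\lambda}\,\kett{Q_\lambda(V)}\otimes\ket{e_\lambda},
\end{equation}
with $\ket{e_\lambda}=\kett{\one_{g_\lambda}}/\sqrt{g_\lambda}$. Let $dW$ be the Haar probability measure on isometries $\C^a\to\C^D$. By Schur orthogonality, $\kappa_n(\one)\ket{\psi_W}\bra{\psi_W}\,dW$ is a POVM on the symmetric subspace of $(BEA')^{\otimes n}$. Its outcome has the law
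\begin{equation}\label{eq:law}
\frac{|\kappa_n(Z)|^2}{\kappa_n(\one)}\,dW,\qquad Z=W^\dagger V .
\end{equation}

\emph{Removing the environment.} This step is the local-test argument of Ref.~\cite{chen}; see also Ref.~\cite{twz}. We record only the channel $\Gamma_W=\tr_E(W\cdot W^\dagger)$. The resulting POVM commutes with $U^{\otimes n}$ for all unitaries $U$ on $E$. The symmetric subspace is $\bigoplus_\nu Q_\nu(BA')\otimes Q_\nu(E)\otimes\ket{e_\nu}$, so by Schur's lemma each POVM element acts on it as $\bigoplus_\nu M_\nu\otimes\one$.

The operators $\bigoplus_\nu M_\nu\otimes\one_{g_\nu}$, completed arbitrarily on partitions with more than $k'$ rows, form a POVM on $(BA')^{\otimes n}$. It has the same statistics on symmetric vectors. Hence $\Gamma_W$ can be sampled with $n$ parallel uses of $\Lambda$ itself.

\emph{The error.} A phase of $W$ does not affect $\Gamma_W$, so
\begin{equation}
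\delta(\Lambda,\Gamma_W)\le\ell(Z):=\min_{\alpha\in\mathbb R}\|\one-e^{i\alpha}Z\| .
\end{equation}
Write $\E_n$ for the expectation under Eq.~(\ref{eq:law}), and $\mu$ for the law of $Z$ under $dW$. Neither $\mu$ nor $\E_n\ell^q$ depends on $V$. We claim that some $n\le N$ satisfies
\begin{equation}\label{eq:ell}
(\E_n\ell^q)^{1/q}\le800\,aD/N .
\end{equation}
This is trivial for $N\le aD$, because $\ell\le2$. Otherwise put $t=1-aD/N$, and average over $n$ with the weights
\begin{equation}
w_n=(1-t^2)^{aD}\,t^{2n}\kappa_n(\one).
\end{equation}
By Eq.~(\ref{eq:cauchy}), these form a negative binomial distribution of mean $aDt^2/(1-t^2)\le N/2$. Thus $\sum_{n\le N}w_n\ge\frac12$.

Both $\ell$ and $\mu$ are invariant under $Z\mapsto e^{i\alpha}Z$. Parseval's identity in $\alpha$ and Eq.~(\ref{eq:cauchy}) therefore give
\begin{equation}\label{eq:poisson}
\sum_nw_n\E_n\ell^q=\int\ell(Z)^q\,\frac{(1-t^2)^{aD}\,d\mu(Z)}{|\det(\one-tZ)|^{2D}} .
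\end{equation}
The density on the right is Hua's Poisson kernel~\cite{hua}. By Lemma~\ref{lem:corner} in App.~\ref{app:corner}, it is the density of
\begin{equation}\label{eq:mobius}
Z=(Z_0+t\one)(\one+tZ_0)^{-1},\qquad Z_0\sim\mu .
\end{equation}
For this matrix, $\one-Z=(1-t)(\one-Z_0)(\one+tZ_0)^{-1}$, so
\begin{equation}
\ell(Z)\le\frac{2(1-t)}{1-\|Z_0\|}.
\end{equation}
The same lemma gives $\E(1-\|Z_0\|)^{-q}\le2\cdot100^q$. This is where the enlarged environment is needed. Hence Eq.~(\ref{eq:poisson}) is at most $2(200aD/N)^q$. Some $n\le N$ then has $\E_n\ell^q\le4(200aD/N)^q$, which proves Eq.~(\ref{eq:ell}).

Finally, let $\hat\Lambda$ be a point of $\Ch$ nearest to $\Gamma_W$. The triangle inequality for $\sqrt\delta$ gives $\delta(\Lambda,\hat\Lambda)\le4\ell(Z)$. $\square$

\sectiontext{The bound for Holevo information}
For the converse, we show that an approximation of the channel in $\delta$ leaves little to be learned by any strategy.

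\begin{theorem}\label{thm:holevo}
For every prior on $\Ch$ and every $\epsilon>0$,
\begin{equation}\label{eq:holevo}
\chi_N\le R(\epsilon)+2m\ln\Big(6+\frac{13N\epsilon}{m}\Big).
\end{equation}
\end{theorem}

\textit{Proof.} Fix a strategy with output system $O$. We may assume that it makes exactly $N$ calls. Let $\Gamma\in\Ch$ be random with $\E\,\delta(\Lambda,\Gamma)\le\epsilon$. The Holevo information is the quantum mutual information $I(O,\Lambda)$. By the chain rule and data processing,
\begin{equation}\label{eq:chain}
I(O,\Lambda)\le I(\Gamma,\Lambda)+I(O,\Lambda|\Gamma).
\end{equation}
Condition on $\Gamma$ and fix a dilation $W$ of it with $E=\C^{2k}$. For each $\Lambda$, choose a dilation $V$ with $\|\one-W^\dagger V\|=\delta(\Lambda,\Gamma)=:\delta$.

Replace all controls by isometries, and replace each call by an arbitrary matrix $Y:A\to B\otimes E$, with a fresh copy of $E$. The final vector $\psi(Y)$ is a polynomial in the $M=2m$ entries of $Y$, and $\|\psi(Y)\|\le\|Y\|^N$. The state $\rho_\Lambda$ is a marginal of $\psi(V)$. Expand
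\begin{equation}
\psi(W+Y)=\sum_{j=0}^N\psi_j(Y),
\end{equation}
with $\psi_j$ homogeneous of degree $j$.

We have $\|W^\dagger(V-W)\|=\delta$ and $\|V-W\|^2\le2\delta$. For complex $z$ with $|z|=2$, it follows that
\begin{equation}
\|W+z(V-W)\|^2\le1+4\delta+8\delta .
\end{equation}
Cauchy's estimate in $z$ now gives
\begin{equation}\label{eq:taylor}
\|\psi_j(V-W)\|\le2^{-j}e^{6N\delta}.
\end{equation}

Let $\mathcal L_j$ be the span of the vector coefficients of $\psi_0,\dots,\psi_j$, with $\mathcal L_{-1}=0$. These spaces depend on $W$ but not on $V$. Let $\hat n$ be the operator on $\mathcal L_N$ that equals $j$ on $\mathcal L_j\ominus\mathcal L_{j-1}$. That subspace has dimension at most $\binom{M+j-1}{j}$, so
\begin{equation}
\tr\,x^{\hat n}\le(1-x)^{-M},\qquad0<x<1 .
\end{equation}
By Eq.~(\ref{eq:taylor}), $\psi(V)$ lies within distance $2^{-j}e^{6N\delta}$ of $\mathcal L_j$. Summing the probabilities of $\hat n>j$ gives
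\begin{equation}
\langle\hat n\rangle_{\psi(V)}\le\sum_{j\ge0}\min(1,4^{-j}e^{12N\delta})\le9N\delta+2 .
\end{equation}

Let $\tau$ be the average of $\ket{\psi(V)}\bra{\psi(V)}$ given $\Gamma$. The conditional Holevo information is at most the von Neumann entropy $S(\tau)$. Positivity of the relative entropy gives $S(\tau)\le\tr(\tau\hat n)\ln(1/x)+\ln\tr\,x^{\hat n}$. Average over $\Gamma$, and take $x=y/(y+M)$ with $y=9N\epsilon+2$. Then
\begin{equation}
\begin{aligned}
I(O,\Lambda|\Gamma)&\le y\ln(1+M/y)+M\ln(1+y/M)\\
&\le M\ln[e(1+y/M)] .
\end{aligned}
\end{equation}
Since $e(1+y/M)\le6+13N\epsilon/m$, Eq.~(\ref{eq:chain}) proves the claim. $\square$

\textit{Proof of Theorem~\ref{thm:rd}.} Use Theorem~\ref{thm:est} with $q=1$. It gives $\E\,\delta(\Lambda,\hat\Lambda)\le\epsilon_N$, so $I(\hat\Lambda,\Lambda)\ge R(\epsilon_N)$ by the definition of $R$. For the last inequality, apply Theorem~\ref{thm:holevo} with $\epsilon=\epsilon_N$ and note that $2\ln(6+13c_0)<27$. $\square$

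\sectiontext{Relation to the Clarke--Barron formula and to tomography}
For $N$ independent samples of a smooth classical model, the MI is $\frac d2\ln N$ plus an explicit constant~\cite{clarke}. Quantum states have a similar expansion~\cite{hayashi}. For general classical models, the MI is governed by metric entropy in the Hellinger distance~\cite{haussler}. Theorems~\ref{thm:fisher} and~\ref{thm:rd} are the counterparts of these results for channels, where the experiment has to be optimized and different directions have different resolutions. We do not identify the constant term.

Earlier work on MI in channel estimation optimized noiseless phase estimation, and gave upper bounds and analyses of specific protocols in the presence of noise~\cite{hassani,lu,gorecki}. We know of no previous matching bounds for general channels.

The results closest to Theorem~\ref{thm:est} concern tomography with error $\epsilon$. Three optimal rates are known:
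\begin{enumerate}
\item $O(bk/\epsilon)$ copies for states, in infidelity~\cite{pstw};
\item $O(a^2/\epsilon)$ uses for unitaries, in diamond distance~\cite{hkot}, recently also with parallel access~\cite{he};
\item $O(m/\epsilon^2)$ uses for channels, in diamond distance~\cite{mele,chen}, with refinements when $bk$ is close to $a$~\cite{chenoufkir}.
\end{enumerate}
Theorem~\ref{thm:est} implies all three rates, though not the refinements. Indeed, $\delta=1-f$ for states, $\delta$ is half the diamond distance for unitaries, and in general $\|\Lambda-\Gamma\|_\diamond\le2\sqrt{2\delta}$. The lower bounds of Refs.~\cite{hkot,chen} show that the order $m/N$ cannot be improved in general.

A diamond-norm guarantee of order $N^{-1/2}$ would not suffice for our purpose, because it misses the Heisenberg directions of a noisy channel. To reproduce all $n$-use experiments from that guarantee one needs accuracy $1/n$, and so $O(mn^2)$ uses. By Eqs.~(\ref{eq:fid}) and~(\ref{eq:est}), $O(mn)$ uses suffice. In particular, measuring and preparing replicates every channel at a linear rate in worst-case fidelity. Already for continuous families of states or unitaries, no higher rate is possible~\cite{sekatski}.

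Several ingredients of our proofs are known. The measurement in Eq.~(\ref{eq:law}) is of the covariant maximum-likelihood type~\cite{chiribella}. Covariant estimation of isometries was studied in channel fidelity in Ref.~\cite{yoshida}, and in diamond distance, with a random number of uses, in Ref.~\cite{qft}. The dimension count in Theorem~\ref{thm:holevo} is a local form of the polynomial method~\cite{beals}. What we add is an analysis of both the estimator and the converse in the same distance $\delta$, which makes them meet.

\sectiontext{Applications to quantum metrology}
Let $V_\phi$ be the dilation built from the Kraus operators of a regular family. The Kraus span is
\begin{equation}
\mathcal S_\phi=\{V_\phi^\dagger(\one\otimes h)V_\phi:\ h=h^\dagger\}.
\end{equation}
Let $\mathcal H_\phi(u)$ be the component of the Hamiltonian $iV_\phi^\dagger\partial_uV_\phi$ orthogonal to $\mathcal S_\phi$. The rank $r(\phi)$ of the linear map $\mathcal H_\phi$ counts the Heisenberg directions. For any prior of finite differential entropy, Theorem~\ref{thm:fisher} yields (see App.~\ref{app:examples})
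\begin{equation}\label{eq:exponent}
I_N=\frac{d+\E\,r(\Phi)}{2}\ln N+o(\ln N).
\end{equation}
The remainder is $O(1)$ when $r$ and $\dim\mathcal S_\phi$ are constant on $\Omega$. Thus the criterion for Heisenberg scaling of the QFI~\cite{zhou} is also the criterion for the MI.

For example, take any chart on the manifold of all channels of Kraus rank $k$. Then
\begin{equation}\label{eq:rankk}
\lim_{N\to\infty}\frac{I_N}{\ln N}=
\begin{cases}
abk-k^2,&k\le a,\\
abk-\frac12(a^2+k^2),&k\ge a .
\end{cases}
\end{equation}

The additional $\frac r2\ln N$ nats need not belong to any particular parameter. Consider the isometries $V_v=\ket0\bra0+\ket v\bra1$, with $v$ a unit vector in the span of $\ket1$ and $\ket2$. Here $d=3$ and $V_v^\dagger\partial_uV_v=\langle v|u\rangle\ket1\bra1$. Hence $r=1$, and on any chart $I_N=2\ln N+O(1)$.

Along each arc $v\cos s+w\sin s$ with $w\perp v$, the Hamiltonian vanishes and the QFI is $O(N)$. Such arcs connect any two points of the sphere, since one can pass from $v$ to $w$ and then to $e^{i\alpha}v$. Every nonconstant smooth function of $v$ therefore varies along some arc, and its worst-case estimation error is at least of order $N^{-1/2}$. Nevertheless, the MI exceeds the value $\frac32\ln N$ of three parameters at the standard quantum limit. The reason is that the precisely resolved direction turns with $v$. The number $d+r=4$ is the Hausdorff dimension of the sphere in its sub-Riemannian metric~\cite{mitchell}.

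The constants in Theorems~\ref{thm:est} and~\ref{thm:holevo} do not depend on the family, so they also describe the crossover between the two scalings. Take the phase gate followed by dephasing, amplitude damping or erasure, with the noise parameter $\eta\in[0,1]$ of Ref.~\cite{gorecki} and a uniform prior. In App.~\ref{app:examples} we show that
\begin{equation}\label{eq:phase}
I_N=\ln\bigg(1+\min\bigg\{N,\sqrt{\frac{N\eta}{1-\eta}}\bigg\}\bigg)+O(1),
\end{equation}
uniformly in both $N$ and $\eta$. Up to an absolute constant, this equals the finite-$N$ upper bound given there for parallel strategies.

\sectiontext{Applications to communication}
Suppose Alice selects a channel from an arbitrary alphabet $\mathcal A\subseteq\Ch$, and Bob may use it $N$ times. Let $P_N$ be the largest size of a code in $\mathcal A$ whose elements are pairwise more than $12\epsilon_N$ apart in $\delta$. Then the suprema of $I_N$ and $\chi_N$ over priors on $\mathcal A$ both equal
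\begin{equation}
\ln P_N+O(m),
\end{equation}
with an absolute implied constant.

For the upper bound, a maximal code covers $\mathcal A$ with radius $12\epsilon_N$. So $R(12\epsilon_N)\le\ln P_N$, and Theorem~\ref{thm:holevo} applies.

For the lower bound, Markov's inequality shows that the codeword nearest to $\hat\Lambda$ is correct with probability at least $2/3$. Suppose that $P$ codewords lie within $s\epsilon_N$ of a fixed element of $\Ch$. Fano's inequality and Theorem~\ref{thm:holevo}, for the uniform prior on them, give
\begin{equation}
\tfrac23\ln P-\ln2\le2m\ln(6+13c_0s).
\end{equation}
Now let $\Lambda$ be uniform on the whole code, and put $s=\lceil\delta(\Lambda,\hat\Lambda)/\epsilon_N\rceil$. This integer has mean at most $2$, so its entropy is at most $2$. Hence $H(\Lambda|\hat\Lambda)\le H(s)+H(\Lambda|\hat\Lambda,s)=O(m)$.

\sectiontext{Conclusions}
We have determined the information contained in $N$ uses of a channel up to an additive constant, for any prior in Eq.~(\ref{eq:rd}) and in terms of the QFI in Eqs.~(\ref{eq:fisher}) and~(\ref{eq:capacity}). Adaptivity, tailored error correction and knowledge of the prior can together add only a bounded number of bits to what one fixed measurement provides. We leave open the exact constant term, an efficient implementation of the measurement, and a Fisher formula for families whose Kraus rank changes. Such families are still covered by Theorem~\ref{thm:rd}.

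\appendix

\section{Properties of $\delta$}\label{app:delta}

Dilations of two channels of Kraus ranks $k_1,k_2$ together involve at most $k_1+k_2$ dimensions of the environment. Two dilations of one channel with the same environment differ by a unitary on it. Hence the minimum in Eq.~(\ref{eq:delta}) is attained in any environment of dimension at least $k_1+k_2$, and either dilation may be fixed in advance.

For isometries, $(V-W)^\dagger(V-W)=2\one-W^\dagger V-V^\dagger W$. Therefore
\begin{equation}\label{eq:sq}
\|V-W\|^2\le2\|\one-W^\dagger V\| ,
\end{equation}
which gives $\|\Lambda-\Gamma\|_\diamond\le2\sqrt{2\delta(\Lambda,\Gamma)}$. The triangle inequality for $\sqrt\delta$ follows from Eq.~(\ref{eq:sq}) and the identity
\begin{multline}
\one-U^\dagger W=(\one-U^\dagger V)+(\one-V^\dagger W)\\-(U-V)^\dagger(W-V),
\end{multline}
with the dilation $V$ of the middle channel held fixed. This is a matrix version of the nonisotropic metric on the complex sphere~\cite{rudin}. Since $\delta\le\|V-W\|$, the set $\Ch$ is compact in this metric. The minimizers used in the paper are those of continuous functions on compact sets, so they can be chosen measurably.

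To prove Eq.~(\ref{eq:fid}), replace the controls by isometries and run the strategy once with $V$ and once with $W$. The overlap of the two vectors starts at $1$. Controls preserve it, and each call changes it by at most $\|\one-W^\dagger V\|$. Uhlmann's theorem completes the proof. This is the usual adversary argument~\cite{ambainis}; related bounds for channels appear in Refs.~\cite{yuan,huang}.

\section{The corner of a random isometry}\label{app:corner}

The measure $\mu$ is the law of an $a\times a$ corner of a Haar unitary of size $D$. For $D\ge2a$, its density on $\{\|Z\|<1\}$ is proportional to $\det(\one-Z^\dagger Z)^{D-2a}$~\cite{collins}.

\begin{lemma}\label{lem:corner}
Let $D\ge\max(6a,4q)$, $0<t<1$ and $Z_0\sim\mu$. The matrix $Z$ in Eq.~(\ref{eq:mobius}) has density $(1-t^2)^{aD}|\det(\one-tZ)|^{-2D}$ with respect to $\mu$. Moreover, $\E(1-\|Z_0\|)^{-q}\le2\cdot100^q$.
\end{lemma}

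\textit{Proof.} Put $T=(\one-tZ)^{-1}$. The inverse of Eq.~(\ref{eq:mobius}) is $Z_0=(Z-t\one)T$, and
\begin{equation}
\begin{aligned}
\one-Z_0^\dagger Z_0&=(1-t^2)\,T^\dagger(\one-Z^\dagger Z)T,\\
dZ_0&=(1-t^2)\,T\,dZ\,T .
\end{aligned}
\end{equation}
So the map is a bijection of the ball, with real Jacobian $(1-t^2)^{2a^2}|\det T|^{4a}$. The density of $\mu$ contributes the further factor $(1-t^2)^{a(D-2a)}|\det T|^{2(D-2a)}$. The product of the two is the stated density.

For the moment bound, let $0<y<1/4$. Choose a $y$-net of the unit sphere of $\C^a$ with at most $(3/y)^{2a}$ points. If $\|Z_0\|\ge1-y$, some net point $v$ has $|Z_0v|\ge1-2y$, and hence $1-|Z_0v|^2\le4y$.

For fixed $v$, the variable $1-|Z_0v|^2$ has the $\mathrm{Beta}(D-a,a)$ law. This is the law of the $(D-a)$th smallest of $D-1$ independent uniform variables on $[0,1]$. It is therefore at most $4y$ with probability at most $2^D(4y)^{D-a}$. A union bound and $D\ge6a$ give
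\begin{equation}
\begin{aligned}
\Pr(1-\|Z_0\|\le y)&\le8^D(9/4)^ay^{D-3a}\\
&\le(100y)^{D/2}.
\end{aligned}
\end{equation}
Integrating this tail bounds the moment by $100^qD/(D-2q)\le2\cdot100^q$. $\square$

\section{Mutual information and Fisher information -- proof of Theorem~\ref{thm:fisher}}\label{app:fisher}

In this appendix, $c,C>0$ and all implied constants depend only on the family. We write $V=V_\phi$. For a Hermitian $k\times k$ matrix $h$, let
\begin{equation}
G=G_\phi(u,h)=\partial_uV_\phi-i(\one\otimes h)V_\phi .
\end{equation}
If $G=0$, then $\partial_u\Lambda_\phi=0$, so $u=0$. Independence of the Kraus operators then forces $h=0$. By compactness of $\Omega$,
\begin{equation}\label{eq:inj}
c(|u|+\|h\|)\le\|G\|\le C(|u|+\|h\|).
\end{equation}
Following the Kraus-gauge bounds of Refs.~\cite{fujiwara,elusive,kurdzialek}, define the $N$-dependent norm
\begin{equation}\label{eq:norm}
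\|u\|_\phi=\min_h\big(\sqrt N\|G\|+N\|V^\dagger G\|\big).
\end{equation}
Both $G$ and $V^\dagger G$ are Lipschitz in $\phi$, with constant $C(|u|+\|h\|)$. With Eq.~(\ref{eq:inj}), this gives
\begin{gather}
c\sqrt N|u|\le\|u\|_\phi\le CN|u|,\label{eq:range}\\
\|u\|_{\phi'}\le(1+C\sqrt N|\phi-\phi'|)\,\|u\|_\phi .\label{eq:slow}
\end{gather}

We also need a version of this norm for differences of channels. For $Y:A\to B\otimes\C^k$, put $\mathcal T(Y)=\tr_E(Y\cdot V^\dagger+V\cdot Y^\dagger)$. On Hermiticity-preserving maps, define the seminorm
\begin{multline}
\|\Delta\|_*=\inf_Y\big(\sqrt N\|Y\|+N\|V^\dagger Y\|\\+N\|\Delta-\mathcal T(Y)\|_\diamond\big).
\end{multline}
Taking $Y=0$ shows that $\|\Delta\|_*\le N\|\Delta\|_\diamond$.

\begin{lemma}\label{lem:star}
For every $u$, we have $\|\partial_u\Lambda_\phi\|_*\ge c\|u\|_\phi$. For every channel $\Gamma$, of any Kraus rank, we have $\|\Gamma-\Lambda_\phi\|_*\le\sqrt{2N\delta}+3N\delta$, where $\delta=\delta(\Lambda_\phi,\Gamma)$.
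\end{lemma}

\textit{Proof.} Arrange the Kraus operators as the columns of an $ab\times k$ matrix $\mathsf K$, and the blocks of $Y$ as the columns of $\mathsf Y$. Then $\mathcal T(Y)=0$ means $\mathsf Y\mathsf K^\dagger+\mathsf K\mathsf Y^\dagger=0$. As $\mathsf K$ has full column rank, this holds exactly when $\mathsf Y$ equals $\mathsf K$ times an anti-Hermitian matrix. So $\ker\mathcal T=\{i(\one\otimes h)V\}$.

This kernel has constant dimension. Hence the smallest nonzero singular value of $\mathcal T$ is bounded below on $\Omega$. Since $\partial_u\Lambda_\phi=\mathcal T(\partial_uV)$, for each $Y$ there is an $h$ with
\begin{equation}
\|G_\phi(u,h)-Y\|\le C\|\partial_u\Lambda_\phi-\mathcal T(Y)\|_\diamond .
\end{equation}
Inserting this $h$ in Eq.~(\ref{eq:norm}) proves the first claim.

For the second, enlarge $E$ and choose a dilation $W$ of $\Gamma$ with $\|\one-W^\dagger V\|=\delta$. Let $Y$ be the projection of $W-V$ onto $B\otimes\C^k$. Then $\|Y\|\le\sqrt{2\delta}$ and $\|V^\dagger Y\|=\delta$. The remainder $\Gamma-\Lambda_\phi-\mathcal T(Y)$ equals $\tr_E[(W-V)\cdot(W-V)^\dagger]$, which has diamond norm at most $2\delta$. $\square$

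\begin{lemma}\label{lem:balls}
Let $\phi,\phi+u\in\Omega$ and $\delta=\delta(\Lambda_\phi,\Lambda_{\phi+u})$. Then
\begin{equation}\label{eq:ballup}
N\delta\le\|u\|_\phi+C\|u\|_\phi^2 .
\end{equation}
There is $s_0>0$, depending only on the family, such that $|u|\le s_0$ implies
\begin{equation}\label{eq:balllow}
\|u\|_\phi\le C(1+N\delta).
\end{equation}
\end{lemma}

\textit{Proof.} By Taylor's theorem and Eq.~(\ref{eq:inj}),
\begin{equation}
(\one\otimes e^{-ih})V_{\phi+u}=V+G+O(\|G\|^2).
\end{equation}
Hence $\delta\le\|V^\dagger G\|+C\|G\|^2$ for all $h$, which gives Eq.~(\ref{eq:ballup}).

Next, $\Lambda_{\phi+u}-\Lambda_\phi=\partial_u\Lambda_\phi+O(|u|^2)$. For small $|u|$, this implies $c|u|\le\|\Lambda_{\phi+u}-\Lambda_\phi\|_\diamond\le2\sqrt{2\delta}$. Lemma~\ref{lem:star} then gives
\begin{equation}
c\|u\|_\phi\le\|\Lambda_{\phi+u}-\Lambda_\phi\|_*+CN|u|^2\le C(1+N\delta).
\end{equation}
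This is Eq.~(\ref{eq:balllow}). $\square$

For fixed $\phi$ and $u$, the asymptotics of $F_N$ are known~\cite{zhou,kurdzialek}. We need a comparison that is uniform in $\phi$, $u$ and $N$.

\begin{lemma}\label{lem:qfi}
We have $c\|u\|_\phi\le\sqrt{F_N(\phi,u)}\le2\|u\|_\phi$.
\end{lemma}

\textit{Proof.} The upper bound is the argument of Ref.~\cite{kurdzialek}. Purify a strategy using the dilations $(\one\otimes e^{-ish})V_{\phi+su}$. Let $y_n$ be the norm of the derivative at $s=0$ of the vector after $n$ calls. Then $y_0=0$ and
\begin{equation}
y_{n+1}^2\le y_n^2+2\|V^\dagger G\|y_n+\|G\|^2 .
\end{equation}
By induction, $y_n\le\sqrt n\|G\|+n\|V^\dagger G\|$. The QFI is at most $4y_N^2$.

For the lower bound, the Hahn--Banach theorem and Lemma~\ref{lem:star} give a real linear functional $\omega$ with
\begin{equation}
|\omega(\Delta)|\le\|\Delta\|_*,\qquad\omega(\partial_u\Lambda_\phi)\ge c\|u\|_\phi .
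\end{equation}
Run the strategy from the proof of Theorem~\ref{thm:est} with $q=2$, and record the statistic $\xi=\omega(\Gamma_W-\Lambda_\phi)$. At the parameter value $\phi$, Lemma~\ref{lem:star} and Eq.~(\ref{eq:ell}) give $\E\,\xi^2\le C$. We now differentiate the mean of this fixed statistic with respect to the true parameter.

View $V$ as an isometry into $\C^D$ and write $\dot V=\partial_uV$. The operator
\begin{equation}
\Xi=\dot VV^\dagger-V\dot V^\dagger-VV^\dagger\dot VV^\dagger
\end{equation}
is anti-Hermitian, with $\Xi V=\dot V$ and $\|\Xi\|\le C|u|$. The law~(\ref{eq:law}) is smooth in $V$, and replacing $V$ by $e^{s\Xi}V$ replaces $W$ by $e^{s\Xi}W$. Therefore
\begin{equation}\label{eq:bias}
\partial_u\E\,\Gamma_W-\partial_u\Lambda_\phi=\tr_E\big[\Xi,\ \E\,W\cdot W^\dagger-V\cdot V^\dagger\big].
\end{equation}

Let $W'$ be $W$ times a phase, chosen as a function of $Z$ so that $\|\one-V^\dagger W'\|=\ell(Z)$. The reflection $2VV^\dagger-\one$ preserves the law of $W$ and leaves $Z$ unchanged. Hence $\E(\one-VV^\dagger)W'=0$, and so $\|\E W'-V\|\le\E\,\ell$. Also, $\E\|W'-V\|^2\le2\E\,\ell$ by Eq.~(\ref{eq:sq}). Expanding $W\cdot W^\dagger=W'\cdot W'^\dagger$ about $V$ now shows that Eq.~(\ref{eq:bias}) has diamond norm at most $C|u|\,\E\,\ell\le C|u|/N$. Thus
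\begin{equation}
\partial_u\E\,\xi\ge c\|u\|_\phi-C|u| .
\end{equation}
By Eq.~(\ref{eq:range}), this is at least $c\|u\|_\phi/2$ once $N$ exceeds a constant $N_0$. The Cram\'er--Rao inequality $(\partial_u\E\,\xi)^2\le F_N\,\E\,\xi^2$ proves the claim for such $N$.

For $N\le N_0$, one copy of the Choi state already gives $F_N\ge c|u|^2$, while $\|u\|_\phi\le CN_0|u|$. $\square$

\textit{Proof of Theorem~\ref{thm:fisher}.} By Lemma~\ref{lem:qfi}, $J_N(\phi)$ is within a constant factor of
\begin{equation}
j(\phi)=1/\mathrm{Vol}\{u:\|u\|_\phi\le1\}.
\end{equation}
By Eq.~(\ref{eq:slow}),
\begin{equation}\label{eq:jslow}
j(\phi')\le(1+C\sqrt N|\phi-\phi'|)^d\,j(\phi).
\end{equation}

\emph{Upper bounds.} Choose a maximal $N^{-1/2}$-separated set $\{\phi_i\}\subset\Omega$, with Voronoi cells $\Omega_i$. Each cell lies within distance $N^{-1/2}$ of its center. By convexity of $\Omega$, each has volume at least $cN^{-d/2}$, so there are at most $CN^{d/2}$ cells.

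In $\Omega_i$, choose a maximal set that is $1$-separated in $\|\cdot\|_{\phi_i}$, and let $n_i$ be its size. The open balls of radius $1/2$ about its points, in this norm, are disjoint. By Eq.~(\ref{eq:range}), they lie in a Euclidean ball of radius $CN^{-1/2}$. Comparing volumes and using Eq.~(\ref{eq:jslow}), we get
\begin{equation}\label{eq:count}
n_i\le CN^{-d/2}j(\phi)\qquad\text{for all }\phi\in\Omega_i .
\end{equation}

Round $\Phi$ to the nearest chosen point $\Phi^*$ of its cell, in the norm of that cell. Equations~(\ref{eq:slow}) and~(\ref{eq:ballup}) give $\delta(\Lambda_\Phi,\Lambda_{\Phi^*})\le C/N$. By Theorem~\ref{thm:holevo}, $\chi_N\le H(\Phi^*)+C$ for every prior. Describing first the cell and then the point in it, Eq.~(\ref{eq:count}) gives
\begin{equation}
H(\Phi^*)\le\E\ln j(\Phi)+C .
\end{equation}
Counting all the points instead gives
\begin{equation}
H(\Phi^*)\le\ln\sum_in_i\le\ln\int_\Omega d\phi\,j(\phi)+C .
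\end{equation}

\emph{Lower bounds.} Partition $\Omega$ into finitely many Borel sets of diameter at most $s_0$, and let $\iota$ label the one containing $\Phi$. Let $\hat\Phi$ minimize $\delta(\Lambda_\phi,\hat\Lambda)$ over the closure of that set. Then $\E\,\delta(\Lambda_\Phi,\Lambda_{\hat\Phi})\le4\epsilon_N$. Equations~(\ref{eq:balllow}) and~(\ref{eq:range}) give
\begin{equation}\label{eq:close}
\E\|\Phi-\hat\Phi\|_{\hat\Phi}\le C,\qquad\E\sqrt N|\Phi-\hat\Phi|\le C .
\end{equation}
The function $\phi\mapsto j(\hat\Phi)\exp(-\|\phi-\hat\Phi\|_{\hat\Phi})/d!$ is a probability density on $\mathbb R^d$. Entropy is at most cross entropy, so
\begin{equation}
H(\Phi|\hat\Phi)\le C-\E\ln j(\hat\Phi)\le C'-\E\ln j(\Phi).
\end{equation}
The last step uses Eqs.~(\ref{eq:jslow}) and~(\ref{eq:close}). Since $\hat\Phi$ is a function of $(\hat\Lambda,\iota)$, we have $I(\hat\Lambda,\Phi)\ge I(\hat\Phi,\Phi)-H(\iota)$. This proves Eq.~(\ref{eq:fisher}).

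For the prior proportional to $J_N$, we have $H(\Phi)+\E\ln J_N(\Phi)=\ln\int_\Omega J_N$. Finally, $\int_\Omega J_N\ge c$ by Eq.~(\ref{eq:range}), so adding $1$ inside the logarithm changes it by $O(1)$. This proves Eq.~(\ref{eq:capacity}). $\square$

\section{Derivation of Eqs.~(\ref{eq:exponent}), (\ref{eq:rankk}) and (\ref{eq:phase})}\label{app:examples}

\emph{The exponent.} We have $iV^\dagger G=iV^\dagger\partial_uV+V^\dagger(\one\otimes h)V$. Its component orthogonal to $\mathcal S_\phi$ is $\mathcal H_\phi(u)$ for every $h$. The other component is cancelled by an $h$ that is linear in $u$. Hence
\begin{equation}
\|u\|_\phi\asymp\sqrt N|u|+N\|\mathcal H_\phi(u)\|,
\end{equation}
and $J_N(\phi)\asymp N^{[d+r(\phi)]/2}$. The constants here may depend on $\phi$. If $\dim\mathcal S_\phi$ and $r(\phi)$ are constant, the relevant pseudoinverses are continuous, and the constants are uniform on $\Omega$. In all cases, $cN^{d/2}\le J_N\le CN^d$ by Eq.~(\ref{eq:range}). Theorem~\ref{thm:fisher} and dominated convergence give Eq.~(\ref{eq:exponent}).

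\emph{Channels of Kraus rank $k$.} These form the quotient of an open set of isometries by a free action of $U(k)$, so $d=2abk-a^2-k^2$. Composing with unitaries on the input produces every Hamiltonian, so $r=a^2-\dim\mathcal S_\phi$.

We claim that $\dim\mathcal S_\phi=\min(a^2,k^2)$ almost everywhere. The manifold of isometries is connected and real analytic, so one example suffices. For $k\ge a$, take $K_i=\ket0\bra i$ and pad with zeros. For $k\le a$, split the input basis into $k$ nonempty groups of size at most $b$. Let $K_i$ map group $i$ isometrically onto the first basis vectors of $B$, and vanish on the other groups. The products $K_i^\dagger K_j$ are nonzero and occupy distinct blocks, so they are independent. Thus $r=\max(a^2-k^2,0)$ almost everywhere, which gives Eq.~(\ref{eq:rankk}).

\emph{The noisy phase gate.} Here all constants are absolute. The gate is $e^{i\phi P}$ with $P=\ket1\bra1$. Dephasing and amplitude damping have the Kraus operator $\mathrm{diag}(1,\sqrt\eta)$, together with $\sqrt{1-\eta}\,P$ or $\sqrt{1-\eta}\,\ket0\bra1$ respectively. Erasure replaces the qubit by a flag with probability $1-\eta$. We first show that, for phases at distance $s\in(0,\pi]$ on the circle,
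\begin{equation}\label{eq:phasedelta}
c\min\Big\{s,\frac{\eta s^2}{1-\eta}\Big\}\le\delta\le\min\Big\{s,\frac{\eta s^2}{1-\eta}\Big\}.
\end{equation}

Let $V$ be a dilation of the noise. The dilations $Ve^{i\phi P}$ give $\delta\le s$. Each model has a Kraus operator $K$ with $K^\dagger K=(1-\eta)P$. For $\eta<1$, let $h$ be the projector on its label divided by $1-\eta$, and put $V_\phi=(\one\otimes e^{-i\phi h})Ve^{i\phi P}$. Then $V_\phi^\dagger\dot V_\phi=0$ and $\|\dot V_\phi\|^2=\eta/(1-\eta)$. Therefore
\begin{equation}
\delta\le\int_0^sd\phi\,\|(V_0-V_\phi)^\dagger\dot V_\phi\|\le\frac{\eta s^2}{2(1-\eta)} .
\end{equation}

For the lower bound, apply the noisy gate $n$ times in sequence to $\ket+$, stopping if it is erased. For dephasing and damping, the outputs for the two phases have trace distance $\eta^{n/2}|\sin(ns/2)|$. For erasure, $1-f=\eta^n(1-|\cos(ns/2)|)$. In all three cases, Eq.~(\ref{eq:fid}) gives
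\begin{equation}
n\delta\ge\tfrac12\eta^n\sin^2(ns/2).
\end{equation}
Take $n=\lfloor\min\{\pi/s,1/(1-\eta)\}\rfloor$. Then $\eta^n\ge\eta/e$ and $\sin(ns/2)\ge ns/\pi$, so $\delta\ge c\eta\min\{s,s^2/(1-\eta)\}$. This proves Eq.~(\ref{eq:phasedelta}) for $\eta\ge\frac12$. For $\eta<\frac12$, use in addition $s\ge s^2/[2\pi(1-\eta)]$.

Let $L$ be the minimum in Eq.~(\ref{eq:phase}). By Eq.~(\ref{eq:phasedelta}), a grid of at most $1+2\pi L$ phases has distortion at most $1/N$. Theorem~\ref{thm:holevo} gives $\chi_N\le\ln(1+L)+C$.

Conversely, Eq.~(\ref{eq:phasedelta}) gives $Ls\le C(1+N\delta)$. By Theorem~\ref{thm:est}, the phase whose channel is nearest to $\hat\Lambda$ has mean error at most $C/L$. Hence $H(\Phi|\hat\Lambda)\le\ln(2eC/L)$ and $I_N\ge\ln L-C'$. Together with $I_N\ge0$, this proves Eq.~(\ref{eq:phase}).

\end{document}
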